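# Fixed-parameter approximation schemes for Stackelberg security games with common defender payoffs or bounded attacker payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Stackelberg security games (SSGs) with $n$ targets and $p$ attacker types, in which protecting a target strictly lowers the attacker's payoff there and does not lower the defender's. Under either of two hypotheses, we compute a strategy whose loss is at most $\varepsilon$ times the defender's payoff range, in a time whose degree in $n$ depends on neither $p$ nor $\varepsilon$. Attackers play exact best responses. If the defender's payoffs do not depend on the attacker type, $O(\lceil 1/\varepsilon\rceil^p\,p(n+\log p))$ arithmetic operations suffice. If the attackers' payoffs are integers of magnitude at most $W$, the time is $O(p/\varepsilon)^p$ times a polynomial in $W$ and the input length. Both schemes yield exact mixed integer formulations with root gap at most $\varepsilon$ on the same scale. Under the Strong Exponential Time Hypothesis, the exponent $p$ of $1/\varepsilon$ cannot be reduced by any constant factor. Unless FPT = W[1], there is no scheme of this kind for general Stackelberg games, nor for SSGs when both hypotheses are dropped, and the error cannot be reduced to zero.

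*Keywords:* Game theory, Bilevel optimization, Integer programming, Approximation schemes, Parameterized complexity

## 1. Introduction

In a Stackelberg game, a leader announces a randomized strategy and a follower answers it optimally. The leader often knows only that the follower has one of $p$ types, each with its own payoffs and probability. When the payoffs are arbitrary matrices, we speak of a general Stackelberg game (GSG). In a Stackelberg security game (SSG), the leader protects some of $n$ targets, the follower attacks one, and the payoffs depend on that target and on whether it is protected. Such models are used to schedule air marshals and harbor patrols (Jain et al., 2010; Shieh et al., 2012).

A game with $n$ follower actions can be solved with one linear program (LP) for each of the $n^p$ response profiles, and GSGs are NP-hard when $p$ is part of the input (Conitzer & Sandholm, 2006). For nonnegative leader payoffs, a factor of order $p$ is achievable in polynomial time and is essentially best possible for GSGs (Letchford, Conitzer, & Munagala, 2009). SSGs are strongly NP-hard as well (Li, Conitzer, & Korzhyk, 2016). Exact methods therefore rely on mixed integer linear programming (MILP) or on specialized branch and bound (Paruchuri et al., 2008; Kiekintveld et al., 2009; Jain, Kiekintveld, & Tambe, 2011; Yin & Tambe, 2012).

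Casorrán, Fortz, Labbé, and Ordóñez (2019) compare the MILP formulations of the two settings. They obtain the security formulations from the general ones by projection, and they find the same ranking of LP relaxations in both families. Their strongest security formulation, (MIP-$p$-S), is ideal for $p=1$. For several types it has small root gaps in their experiments, but no guarantee is given. In that analysis the security structure serves to make formulations compact. We ask whether it also removes the search over $n^p$ response profiles. For approximate solutions, and for two broad classes of SSGs, we show that it does.

The difficulty is that the defender's payoff is discontinuous. An arbitrarily small rounding of a strategy may send many types to other targets. We therefore discretize the payoff that the defender demands against each type, and decide exactly whether these demands can be met.

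Enumerating such demands is a standard device in multi-objective optimization (Papadimitriou & Yannakakis, 2000). The work closest to ours is that of Brown, An, Kiekintveld, Ordóñez, and Tambe (2014), who apply it to SSGs. They treat the subproblems by MILP, or approximately by minimum-coverage procedures such as ORIGAMI-M, which extend the single-attacker method of Kiekintveld et al. (2009). Wu, Qian, Qin, Chen, and Zhou (2023) use evolutionary search, with a guarantee that depends on a convergence assumption. Kiekintveld, Islam, and Kreinovich (2013) search over a single demand under interval uncertainty. To our knowledge, no earlier method guarantees error $\varepsilon$ against exact best responses, in either of our two classes, with a degree in $n$ independent of $p$.

Throughout, protection strictly lowers the attacker's payoff and does not lower the defender's. We make four contributions.

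First, any attainable vector of demands is met by a least protection vector. We compute it in one pass when the defender's payoffs are common to all types, as in the model of Li et al. (2016). When they depend on the type, as in Casorrán et al. (2019), we compute it in time $O(p)^p\,\mathrm{poly}(L,W)$. Here $L$ is the input length and $W$ bounds the attackers' integer payoffs.

Second, we obtain approximation schemes for both classes. We also obtain exact max-min strategies, and $p+1$ constraints in additional variables that reduce the root gap of the known formulations to $\varepsilon$ times the payoff range.

Third, we prove conditional lower bounds. The exponent of $1/\varepsilon$ is optimal, exact solution is W[1]-hard, and no such scheme covers all SSGs. For common defender payoffs, polynomial-time approximation schemes exist with $O(\log n)$ types and, under the Gap Exponential Time Hypothesis, no further.

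Fourth, we show that GSGs admit no comparable guarantee unless FPT = W[1], even when the analogues of both hypotheses hold.

Section 2 fixes the notation. Section 3 treats general games. Section 4 contains the algorithms for security games and Section 5 the corresponding lower bounds. Section 6 lists the questions that remain open.

## 2. Notation and definition of the problem

In both settings, $K=\{1,\dots,p\}$ is the set of follower types, and type $k$ has probability $\pi^k>0$. All data are rational. We use the strong Stackelberg equilibrium, so ties between best responses are resolved in the leader's favor.

### 2.1. General Stackelberg games – GSGs

The leader selects a distribution $x$ on a finite set $I$. Type $k$ then selects $j\in J$ maximizing $\sum_i C^k_{ij}x_i$, and the leader receives $F^k(x)=\sum_i R^k_{ij}x_i$. We write $F=\sum_k\pi^kF^k$ and $\mathrm{OPT}=\max_x F(x)$.

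### 2.2. Stackelberg security games – SSGs

Now $J$ is a set of $n$ targets, at most $m<n$ of which can be protected at once. Let $c_j$ be the probability that $j$ is protected. The protection vectors of mixed strategies form the set

$$X=\Big\{c\in[0,1]^J:\ \sum_{j\in J}c_j\le m\Big\};$$

see Casorrán et al. (2019, Proposition 4).

An attack by type $k$ on target $j$ pays $D^k(j|\mathrm p)$ to the defender and $A^k(j|\mathrm p)$ to the attacker if $j$ is protected. It pays $D^k(j|\mathrm u)$ and $A^k(j|\mathrm u)$ otherwise. We always assume

$$D^k(j|\mathrm p)\ge D^k(j|\mathrm u),\qquad A^k(j|\mathrm p)<A^k(j|\mathrm u)\qquad\forall j\in J,\ \forall k\in K. \tag{1}$$

For $t\in\mathbb R$, put

$$D^k_j(t)=tD^k(j|\mathrm p)+(1-t)D^k(j|\mathrm u),\qquad \varphi^k_j(t)=a^k_j+b^k_jt,$$

where $a^k_j=-A^k(j|\mathrm u)$ and $b^k_j=A^k(j|\mathrm u)-A^k(j|\mathrm p)>0$. Thus $\varphi^k_j(c_j)$ is the negative of the attacker's expected payoff at $j$. We call it the *cost* of $j$, and we denote the inverse of $\varphi^k_j$ by $\psi^k_j$.

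The *level* of type $k$ and the defender's payoff against that type are

$$v_k(c)=\min_{j\in J}\varphi^k_j(c_j),\qquad F^k(c)=\max\{D^k_j(c_j):\ \varphi^k_j(c_j)=v_k(c)\}.$$

Again $F=\sum_k\pi^kF^k$, and $\mathrm{OPT}=\max_{c\in X}F(c)$.

**Definition 1.** An SSG has *common defender payoffs* if $D^k$ does not depend on $k$. It is *$W$-bounded*, for an integer $W\ge1$, if all attacker payoffs are integers in $[-W,W]$.

The first condition does not restrict the attackers' payoffs, and the second does not restrict the defender's.

### 2.3. Approximation and complexity hypotheses

We denote by $L$ the binary length of the whole input, including any accuracy or demand parameters.

**Definition 2.** Let $0<\varepsilon<1$. Consider an algorithm that returns a feasible strategy and a lower bound $\hat F$ on the value of that strategy. It has *absolute error* $\varepsilon$ if $\hat F\ge\mathrm{OPT}-\varepsilon$ whenever the leader's payoffs lie in $[0,1]$. It has *relative error* $\varepsilon$ if $\hat F\ge \mathrm{OPT}-\varepsilon|\mathrm{OPT}|$ whenever these payoffs are all nonnegative or all nonpositive.

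By rescaling, absolute error $\varepsilon$ means a loss of at most $\varepsilon$ times the payoff range in any game.

The letter $g$ denotes an arbitrary computable function. Our algorithms need no complexity hypothesis. Our lower bounds use the following ones.

1. **FPT $\ne$ W[1].** No algorithm decides whether a graph $G$ has a clique of size $N$ in time $g(N)\,\mathrm{poly}(|G|)$.
2. **SETH** (Impagliazzo & Paturi, 2001). There is no $\gamma>0$ such that, for every $\kappa$, satisfiability of $\kappa$-CNF formulas with $\nu$ variables is decidable in time $O(2^{(1-\gamma)\nu})$.
3. **Gap-ETH** (Dinur, 2016; Manurangsi & Raghavendra, 2017), in its bounded-occurrence form. There are constants $\delta>0$ and $\Gamma$ for which the following task cannot be done in time $2^{o(\nu)}$. Given a 3-CNF formula with $\nu$ variables, each in at most $\Gamma$ clauses, distinguish the case where it is satisfiable from the case where every assignment violates at least a fraction $\delta$ of the clauses.

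## 3. General Stackelberg games – GSGs

We begin with the benchmark for the security setting. Lin (2021) proves that, unless FPT = W[1], for no constant $\beta>0$ can graphs with a clique of size $p$ be distinguished in time $g(p)\,\mathrm{poly}(|G|)$ from graphs whose cliques all have size less than $\beta p$. We combine this with a reduction in the spirit of the independent set reduction of Letchford et al. (2009).

**Proposition 1.** *Fix $\varepsilon<1$. Unless FPT = W[1], no algorithm for GSGs has absolute error $\varepsilon$ and running time $g(p)\,\mathrm{poly}(L)$. This holds even if all $R^k$ equal the same 0–1 matrix and the follower payoffs are integers of magnitude at most $2p+1$.*

**Proof.** Given $G=(V,E)$, let $I=V\times K$, $J=V\cup\{0\}$ and $\pi^k=1/p$. Call distinct pairs $(u,l),(w,k)\in I$ *compatible* if $l\ne k$ and $uw\in E$. Action $0$ pays $0$ to both players. Action $w\in V$ pays $1$ to the leader, and

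$$C^k_{iw}=\begin{cases}2p-1&\text{if } i=(w,k),\\ -1&\text{if } i \text{ is compatible with }(w,k),\\ -2p-1&\text{otherwise.}\end{cases}$$

Type $k$ obtains $2p\,(x_{(w,k)}-\sum_i x_i)-1$ from $w$, where the sum runs over the $i\neq(w,k)$ that are incompatible with $(w,k)$. If he selects $w$, this number is nonnegative, so $x_{(w,k)}>x_i$ for every such $i$. Two selected pairs therefore cannot be incompatible. Hence $p\cdot\mathrm{OPT}$ is at most the clique number of $G$.

If $w_1,\dots,w_p$ form a clique, let $x$ be uniform on the pairs $(w_k,k)$. Type $k$ obtains $1$ from $w_k$, so every type selects a vertex and $\mathrm{OPT}=1$.

Testing whether $\hat F\ge1-\varepsilon$ would thus solve Lin's problem with $\beta=1-\varepsilon$. □

## 4. Stackelberg security games – SSGs

A vector $c\in[0,1]^J$ *meets* the demand $\theta\in\mathbb Q^K$ if $F^k(c)\ge\theta_k$ for all $k$. The demand is *attainable* if some $c\in X$ meets it. Section 4.1 reduces attainability to a monotone system in $p$ variables. Sections 4.2 and 4.3 solve this system, and Section 4.4 derives the approximation schemes.

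### 4.1. Stackelberg security games: least protection vectors

Fix $\theta$ and define

$$J^k=\{j\in J: D^k(j|\mathrm p)\ge\theta_k\},\qquad \tau^k_j=\min\{t\in[0,1]:D^k_j(t)\ge\theta_k\}\quad (j\in J^k).$$

By (1), an attack of type $k$ on $j$ gives the defender at least $\theta_k$ exactly when $j\in J^k$ and $c_j\ge\tau^k_j$. If some $J^k$ is empty, then $\theta$ is not attainable, so we assume that none is.

For $v\in\mathbb R^K$, let

$$c_j(v)=\max\Big\{0,\ \max_{k\in K}\psi^k_j(v_k)\Big\}, \tag{2}$$

$$T_k(v)=\min_{j\in J^k}\ \varphi^k_j\Big(\max\Big\{\tau^k_j,\ \max_{l\ne k}\psi^l_j(v_l)\Big\}\Big), \tag{3}$$

where an empty maximum is $-\infty$. The vector $c(v)$ is the least protection that raises every type $k$ to a level of at least $v_k$. For one type, this is the parametrization underlying ORIGAMI (Kiekintveld et al., 2009). The number $T_k(v)$ is the lowest level at which type $k$ can be offered a target acceptable to the defender, given the protection required by the other types.

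Both maps are nondecreasing in the componentwise order. Put

$$\mathcal S=\{v\in\mathbb R^K: T(v)\le v\}.$$

**Proposition 2.** *If $\mathcal S\neq\emptyset$, then $\mathcal S$ has a least element $v^*$. Every $c\in[0,1]^J$ that meets $\theta$ satisfies $v(c)\in\mathcal S$ and $c(v^*)\le c$. The demand $\theta$ is attainable if and only if $\mathcal S\ne\emptyset$ and $c(v^*)\in X$, and in that case $c(v^*)$ meets $\theta$.*

**Proof.** The first claim follows from the argument of Tarski (1955). Since $T_k(v)\ge\min_j a^k_j$, the set $\mathcal S$ has a finite componentwise infimum $v^*$. For every $v\in\mathcal S$ we have $T(v^*)\le T(v)\le v$. Hence $T(v^*)\le v^*$.

Suppose that $c$ meets $\theta$, and let $v=v(c)$. Then $\psi^l_j(v_l)\le c_j$ for all $l$ and $j$, so $c(v)\le c$. Type $k$ attacks some $j\in J^k$ with $c_j\ge\tau^k_j$. Therefore $T_k(v)\le\varphi^k_j(c_j)=v_k$. This gives $v\in\mathcal S$ and $0\le c(v^*)\le c(v)\le c$. In particular, $c\in X$ implies $c(v^*)\in X$.

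Conversely, suppose that $c(v^*)\in X$. Fix $k$, and let $j$ attain the minimum in $T_k(v^*)$. The inequality $T_k(v^*)\le v^*_k$ says that $\psi^k_j(v^*_k)$ is at least $\tau^k_j\ge 0$ and at least every $\psi^l_j(v^*_l)$. Hence $c_j(v^*)=\psi^k_j(v^*_k)\ge\tau^k_j$. Target $j$ thus costs type $k$ exactly $v^*_k$, and by (2) no target costs him less. So $j$ is a best response and $F^k(c(v^*))\ge\theta_k$. □

The system $T(v)\le v$ belongs to the class of min-closed semilinear constraints (Bodirsky & Mamino, 2018). With equal slopes, it consists of AND/OR precedence constraints, which are closely tied to mean payoff games (Möhring, Skutella, & Stork, 2004). Iterating $T$ need not reach $v^*$ in finitely many steps, so the existence of $v^*$ does not yet provide an algorithm.

### 4.2. Stackelberg security games: common defender payoffs

With common defender payoffs, the types can be ordered so that serving one never disturbs an earlier one.

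**Proposition 3.** *For common defender payoffs, one can decide whether $\theta$ is attainable, and find $c(v^*)$ if it is, with $O(p(n+\log p))$ arithmetic operations on numbers of length $\mathrm{poly}(L)$.*

**Proof.** Renumber the types so that $\theta_1\ge\dots\ge\theta_p$. Since the defender's payoffs are common,

$$J^k\subseteq J^l\quad\text{and}\quad\tau^l_j\le\tau^k_j\qquad\forall k<l,\ \forall j\in J^k. \tag{4}$$

For $k=1,\dots,p$ in turn, set

$$v_k=\min_{j\in J^k}\varphi^k_j\Big(\max\Big\{\tau^k_j,\ \max_{l<k}\psi^l_j(v_l)\Big\}\Big). \tag{5}$$

Comparing (5) with (3), induction on $k$ shows that $v\le v'$ for every $v'\in\mathcal S$.

It remains to show that $v\in\mathcal S$. Fix $k$, let $j$ attain the minimum in (5), and put $t=\psi^k_j(v_k)$. Then $\tau^k_j\le t$, and $\psi^l_j(v_l)\le t$ for all $l\le k$. We extend the last inequality to $l>k$ by induction. By (4), $j\in J^l$ and $\tau^l_j\le t$. Hence

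$$v_l\le\varphi^l_j\Big(\max\Big\{\tau^l_j,\ \max_{l'<l}\psi^{l'}_j(v_{l'})\Big\}\Big)\le\varphi^l_j(t),$$

which is the required inequality. Consequently $T_k(v)\le\varphi^k_j(t)=v_k$, and $v=v^*$.

Storing $\max_{l<k}\psi^l_j(v_l)$ for each target makes every step of (5) cost $O(n)$ operations. Each $v_k$ is the image of some $\tau^l_j$ under at most $2p$ of the given affine maps and their inverses, so its length is polynomial. Proposition 2 completes the proof. □

### 4.3. Stackelberg security games: bounded attacker payoffs

When $D^k$ depends on $k$, property (4) fails and the types can constrain each other cyclically. We cut the space of levels into boxes such that, in each box, all $n$ targets together contribute at most one relevant hyperplane per pair of types. We then reach $v^*$ by a monotone walk that visits only $\mathrm{poly}(L,W)$ boxes.

Let the game be $W$-bounded. Put $B=2W$ and $\rho=1/(3B^2)$, so that $b^k_j\in\{1,\dots,B\}$. Let $Z$ be the set of rationals with denominator at most $B^2$. The length of an interval $U$ is denoted by $|U|$.

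**Lemma 1.** *In time $\mathrm{poly}(L,W)$ one can construct a family $\mathcal I$ of closed subintervals of $[-W,W]$, ordered from left to right and overlapping at most in endpoints, with the following properties.*

1. *The first interval is $\{-W\}$.*
2. *Each $U\in\mathcal I$ is either a single point of $Z$, or is disjoint from $Z$ and satisfies $|U|\le\rho\operatorname{dist}(U,Z)\le 1/(6B^4)$.*
3. *No number $\varphi^k_j(\tau^k_j)$ lies in the interior of an interval of $\mathcal I$.*
4. *If $v^*$ exists, each of its coordinates that lies in $[-W,W]$ lies in an interval of $\mathcal I$.*

**Proof.** Fixing one $j\in J^k$ for each $k$ in (3) expresses $\mathcal S$ as a union of polyhedra, each with a description of length $\mathrm{poly}(L)$. The least element of a polyhedron is a vertex of it. By Cramer's rule, we can therefore compute an integer $\Delta\le2^{\mathrm{poly}(L)}$ that bounds the denominators of the coordinates of $v^*$.

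Put into $\mathcal I$ the $O(W^5)$ singletons of $Z\cap[-W,W]$. Let $z<z'$ be consecutive points of this set, and let $\eta=(z'-z)/2\le1/(2B^2)$. For $i=0,\dots,\lceil\log_2(\Delta B^2)\rceil$, divide each of

$$[z+2^{-i-1}\eta,\ z+2^{-i}\eta]\qquad\text{and}\qquad[z'-2^{-i}\eta,\ z'-2^{-i-1}\eta]$$

into $3B^2$ equal closed intervals, and add these to $\mathcal I$. Properties 1 and 2 hold. They still hold after we split intervals at the numbers $\varphi^k_j(\tau^k_j)$, which gives property 3. The family has $O(W^7\log(\Delta B)+pn)$ members.

An uncovered point of $[-W,W]$ is at a positive distance less than $1/(\Delta B^2)$ from some point of $Z$. It therefore cannot be a rational with denominator at most $\Delta$. This proves property 4. □

The intervals shrink geometrically near $Z$ because that is where the lines in the next lemma can cross.

**Lemma 2.** *Let $k\ne l$ and $U,U'\in\mathcal I$. Either $U\times U'$ is a single point, or it meets at most one distinct line among*

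$$\{(s,t):\ \psi^k_j(s)=\psi^l_j(t)\},\qquad j\in J. \tag{6}$$

**Proof.** The line of target $j$ has the integer equation $b^l_js-b^k_jt=b^l_ja^k_j-b^k_ja^l_j$. Write it as $s=\sigma t+\chi$. Here $\sigma=b^k_j/b^l_j\in(0,B]$, and $\chi$ has denominator at most $B$. Suppose that two distinct lines, with parameters $(\sigma,\chi)$ and $(\sigma',\chi')$, contain points $(s,t)$ and $(s',t')$ of $U\times U'$, respectively.

*Case 1: $\sigma=\sigma'$.* Then

$$\frac1{B^2}\le|\chi-\chi'|\le|U|+B|U'|\le\frac{1+B}{6B^4},$$

which is impossible.

*Case 2: $\sigma\ne\sigma'$, say $\sigma>\sigma'$.* The two integer equations have a nonzero determinant of magnitude at most $B^2$. Hence the lines cross at a point $(s_0,t_0)\in Z\times Z$, and

$$s-s_0=\sigma(t-t_0),\qquad s'-s_0=\sigma'(t'-t_0).$$

If $s_0\in U$, then $U=\{s_0\}$ by Lemma 1. This forces $t=t_0$ and thus $U'=\{t_0\}$, so the rectangle is a point. The case $t_0\in U'$ is symmetric.

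Otherwise $s_0\notin U$ and $t_0\notin U'$. Lemma 1 gives $|U|\le\rho\operatorname{dist}(U,s_0)$ and $|U'|\le\rho\operatorname{dist}(U',t_0)$. Therefore

$$\frac{\sigma}{\sigma'}=\frac{s-s_0}{s'-s_0}\cdot\frac{t'-t_0}{t-t_0}\le(1+\rho)^2<1+\frac1{B^2}.$$

But $\sigma/\sigma'>1$ is a quotient of positive integers not exceeding $B^2$, so it is at least $1+1/B^2$. This is a contradiction. □

A *box* is a product $Q=\prod_k U_k$ with $U_k=[\underline x_k,\bar x_k]\in\mathcal I$. We localize the system by exempting every type whose level has reached the top of its interval:

$$Y(Q)=\big\{y\in Q:\ \min\{\bar x_k,T_k(y)\}\le y_k\ \ \forall k\in K\big\}.$$

**Lemma 3.** *The set $Y(Q)$ has a least element $y$, which can be computed in time $(6p)^p\,\mathrm{poly}(L,W)$. If $v^*$ exists and $\underline x\le v^*$, then $y\le v^*$.*

**Proof.** The set contains $\bar x$. It contains its componentwise infimum $y$ by the monotonicity argument of Proposition 2.

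Suppose that $\underline x\le v^*$, and let $y'=\min\{v^*,\bar x\}\in Q$. For each $k$, either $y'_k=\bar x_k$, or $T_k(y')\le T_k(v^*)\le v^*_k=y'_k$. Thus $y'\in Y(Q)$ and $y\le y'\le v^*$.

We turn to the computation. The set $Y(Q)$ is a union of polytopes. Each is obtained from $Q$ by imposing, for every $k$, either $y_k=\bar x_k$ or, for one $j\in J^k$,

$$y_k\ge\varphi^k_j(\tau^k_j),\qquad \psi^k_j(y_k)\ge\psi^l_j(y_l)\quad\forall l\ne k. \tag{7}$$

The point $y$ is the least element of one of these polytopes, and hence a vertex of it. It is therefore determined by the constraints that are tight at $y$.

If the first constraint of (7) is tight, its equation is that of a bound of $Q$, by property 3 of Lemma 1. If a constraint of the second kind is tight, its line (6) meets $U_k\times U_l$. By Lemma 2, either it is the only such line, or the rectangle is a point and the equation follows from the tight bounds of $Q$.

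Hence $y$ is the unique solution of some $p$ equations from a list that we can write down in advance. The list consists of the $2p$ bounds and at most one line for each pair of types. The number of choices is at most

$$\binom{p(p+3)/2}{p}\le\Big(\frac{e(p+3)}2\Big)^p\le(6p)^p.$$

We solve every nonsingular choice, keep the solutions that lie in $Y(Q)$, and return the one with the smallest coordinate sum. □

**Theorem 1.** *For $W$-bounded SSGs satisfying (1), one can decide whether $\theta$ is attainable, and find $c(v^*)$ if it is, in time $(6p)^p\,\mathrm{poly}(L,W)$.*

**Proof.** Start with $U_k=\{-W\}$ for all $k$, and repeat the following steps.

1. Compute the least element $y$ of $Y(Q)$.
2. If $T(y)\le y$, stop and return $y$.
3. Otherwise choose $k$ with $T_k(y)>y_k$, and replace $U_k$ by the next interval of $\mathcal I$. If there is none, stop and report failure.

There are at most $p|\mathcal I|$ rounds, so Lemmas 1 and 3 give the time bound.

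Consider the condition

$$v^*\text{ exists and } v^*_k\le W\quad\forall k\in K. \tag{8}$$

We claim that under (8) the walk never fails and always maintains $\underline x\le v^*$. Initially this holds because $v^*_k\ge\min_ja^k_j\ge-W$. In any round where it holds, Lemma 3 gives $y\le v^*$. If step 3 chooses $k$, then $y_k=\bar x_k$ by the definition of $Y(Q)$, and

$$v^*_k\ge T_k(v^*)\ge T_k(y)>\bar x_k.$$

By property 4 of Lemma 1, $v^*_k$ lies in a later interval. So the next interval exists, and its left endpoint is at most $v_k^*$. The claim follows.

If some $c\in X$ meets $\theta$, then $v^*_k\le v_k(c)\le W$ for all $k$, so (8) holds. Failure therefore shows that $\theta$ is not attainable.

If the walk returns $y$, then $y\in\mathcal S$. Thus $v^*\le y$ and (8) holds. The claim and Lemma 3 give $y\le v^*$, so $y=v^*$. By Proposition 2, it remains only to test whether $c(y)\in X$. □

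### 4.4. Approximation schemes and strengthened formulations

We can now prove the main result.

**Theorem 2.** *Consider SSGs satisfying (1), and let $0<\varepsilon<1$ be rational.*

1. *For common defender payoffs, absolute error $\varepsilon$ is achievable with $O(\lceil1/\varepsilon\rceil^p\,p(n+\log p))$ arithmetic operations on numbers of length $\mathrm{poly}(L)$. Relative error $\varepsilon$ is achievable in time $(11/\varepsilon)^p\,\mathrm{poly}(L)$.*
2. *For $W$-bounded games, absolute error $\varepsilon$ and relative error $\varepsilon$ are each achievable in time $(66p/\varepsilon)^p\,\mathrm{poly}(L,W)$.*

**Proof.** We test a list of demands by Proposition 3 or Theorem 1. Among the attainable ones, we choose one that maximizes $\hat F=\sum_k\pi^k\theta_k$ and return its least protection vector. That vector has value at least $\hat F$. Let $c^\circ$ be an optimal strategy.

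For absolute error, the list is

$$\Theta=\{0,\varepsilon,2\varepsilon,\dots,(\lceil1/\varepsilon\rceil-1)\varepsilon\}^K.$$

Some $\theta\in\Theta$ satisfies $\theta_k\le F^k(c^\circ)\le\theta_k+\varepsilon$ for all $k$. This demand is attainable, so $\hat F\ge\mathrm{OPT}-\varepsilon$.

For relative error, note that OPT is the value of the LP obtained by fixing an optimal response profile. We can thus compute an integer $\Lambda\le\mathrm{poly}(L)$ such that either $\mathrm{OPT}=0$ or $2^{-\Lambda}\le|\mathrm{OPT}|\le2^\Lambda$. The list consists of the demands

$$\theta_k=hz_k/\pi^k,\qquad h=\varepsilon2^i/p,$$

where $i\in\{-\Lambda,\dots,\Lambda\}$ and $z\in\mathbb Z^K$ satisfies $\sum_k|z_k|\le3p/\varepsilon$. We take $z\ge0$ for nonnegative payoffs and $z\le0$ for nonpositive payoffs. For each $i$, the number of vectors $z$ is

$$\binom{\lfloor 3p/\varepsilon\rfloor+p}{p}\le(4e/\varepsilon)^p\le(11/\varepsilon)^p.$$

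If $\mathrm{OPT}=0$, then every $F^k(c^\circ)$ is zero, and $z=0$ suffices. Otherwise, take $i$ with $2^i\le|\mathrm{OPT}|<2^{i+1}$, and let $z_k=\lfloor\pi^kF^k(c^\circ)/h\rfloor$. Since the payoffs have one sign,

$$\sum_k|z_k|\le|\mathrm{OPT}|/h+p\le3p/\varepsilon.$$

The corresponding demand is in the list and is met by $c^\circ$. Hence $\hat F\ge\mathrm{OPT}-ph\ge\mathrm{OPT}-\varepsilon|\mathrm{OPT}|$. □

The resource constraint enters only through the final test $c(v^*)\in X$. The absolute error bounds therefore hold for any nonempty closed, downward closed set $X\subseteq[0,1]^J$, at the price of one membership test per demand.

The same subroutines solve the problem without a prior exactly.

**Corollary 1.** *Under (1), a maximizer of $\min_kF^k(c)$ over $X$ can be found in time $\mathrm{poly}(L)$ for common defender payoffs, and in time $(6p)^p\,\mathrm{poly}(L,W)$ for $W$-bounded games.*

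**Proof.** The optimum is the largest $t$ for which $(t,\dots,t)$ is attainable. It is the value of an LP for a fixed response profile, so it is a rational of length $\mathrm{poly}(L)$. Bisection followed by continued fraction rounding finds it with $\mathrm{poly}(L)$ tests. One more test gives the strategy. □

We now return to formulations. Take an exact MILP formulation with objective $\sum_k\pi^kf^k$ in which every integer feasible point satisfies $f^k\le F^k(c)$, for all $k$, for its protection vector $c\in X$. The formulation (ERASER) of Kiekintveld et al. (2009) has this form. So does (MIP-$p$-S), once the defender's payoff against type $k$ is named $f^k$. Let $\Theta^+$ be the set of attainable demands in $\Theta$, and add

$$f^k\le\varepsilon+\sum_{\theta\in\Theta^+}\lambda_\theta\theta_k\quad\forall k\in K,\qquad\sum_{\theta\in\Theta^+}\lambda_\theta=1,\qquad\lambda\ge0. \tag{9}$$

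**Corollary 2.** *Assume (1) and defender payoffs in $[0,1]$. For every prior $\pi$, the formulation strengthened by (9) is still exact, and its LP relaxation has value at most $\mathrm{OPT}+\varepsilon$. In both classes of Theorem 2, (9) can be constructed within the bound stated there for absolute error.*

**Proof.** Given an integer feasible point, round $(F^k(c))_k$ down to $\theta\in\Theta$. Then $\theta\in\Theta^+$, and $\lambda_\theta=1$ satisfies (9). Every $\theta\in\Theta^+$ has $\sum_k\pi^k\theta_k\le\mathrm{OPT}$, so (9) implies $\sum_k\pi^kf^k\le\mathrm{OPT}+\varepsilon$. The algorithm of Theorem 2 lists $\Theta^+$. □

Thus $p+1$ rows and at most $\lceil1/\varepsilon\rceil^p$ nonnegative columns suffice, whatever the number of targets.

## 5. Lower bounds for SSGs

All games in this section satisfy (1) and have a uniform prior. Each has a dummy target that is never attacked, and $m=n-1$. The remaining targets can therefore be protected with arbitrary probabilities. We specify attacker payoffs through the costs $\varphi^k_j$.

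### 5.1. Dependence on the number of types and on the error

We encode constraint satisfaction problems of the following form. There are $N$ variables with a common domain $\Omega\subseteq\{0,\dots,d\}^r$, where $d\ge1$ and all vectors in $\Omega$ have the same coordinate sum $s$. Each constraint $e\in\mathcal E$ has a scope $S_e$ of at most $\kappa$ variables and a table $R_e\subseteq\Omega^{S_e}$ of allowed tuples. Each variable occurs in at least one and at most $\Gamma$ constraints. Let $u$ be the least number of constraints violated by an assignment, and put

$$H=\kappa rd+1,\qquad \Phi=2HrN+sN+H|\mathcal E|.$$

**Lemma 4.** *From such a problem one can construct a $3d$-bounded SSG with $p=rN+|\mathcal E|$ types, $n=rN+\sum_e|R_e|+2$ targets, and common integer defender payoffs in $[0,3H]$, such that*

$$p\cdot\mathrm{OPT}\le\Phi-\lceil u/\Gamma\rceil,$$

*with equality if $u=0$.*

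**Proof.** There is a type $(i,h)$ for each variable $i$ and coordinate $h\le r$, and a type $e$ for each constraint. The targets are $o_{ih}$ for each $(i,h)$, $(e,\alpha)$ for each $e$ and $\alpha\in R_e$, a target $z$, and the dummy. Table 1 gives the payoffs.

**Table 1.** Payoffs at a target protected with probability $t$.

| Target | Defender's payoff | Costs |
|---|---|---|
| $o_{ih}$ | $2H+dt$ | $dt$ for type $(i,h)$ |
| $(e,\alpha)$ | $H$ | $2t$ for type $e$; $\ \alpha_{ih}-d+2dt$ for each type $(i,h)$ with $i\in S_e$ |
| $z$ | $0$ | $t$ for every type $e$ |
| dummy | $0$ | none listed |

Every unlisted cost is $d+1+t$. Each type has a target of cost at most $d$, so no type attacks a target whose cost is unlisted for him.

Suppose that $\alpha$ is a satisfying assignment. Protect $o_{ih}$ with probability $\alpha_{ih}/d$, each $(e,\alpha|_{S_e})$ with probability $1/2$, the dummy with probability $0$, and all other targets with probability $1$. Then $o_{ih}$ is a best response of type $(i,h)$, at cost $\alpha_{ih}$. Likewise $(e,\alpha|_{S_e})$ is a best response of type $e$, at cost $1$. The defender's payoffs sum to $\Phi$.

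Now let $c\in X$ be arbitrary, with levels $v$. We have $-d\le v_{ih}\le d$. The payoff against type $(i,h)$ is either $2H+v_{ih}$ or $H$, so it is at most $2H+v_{ih}$.

Let $\mathcal E'$ be the set of types $e$ that attack a target $(e,\alpha^e)$. The other $u_1=|\mathcal E\setminus\mathcal E'|$ constraint types attack $z$. For $e\in\mathcal E'$ we have $2c_{(e,\alpha^e)}\le c_z\le1$, and hence

$$v_{ih}\le\alpha^e_{ih}\qquad\forall i\in S_e,\ \forall h. \tag{10}$$

We distinguish three kinds of variables.

- At most $\kappa u_1$ variables occur in no constraint of $\mathcal E'$. For these, $\sum_hv_{ih}\le rd$.
- Some number $u_2$ of variables receive different values $\alpha^e_i\ne\alpha^{e'}_i$ from two constraints of $\mathcal E'$. The componentwise minimum of two distinct integer vectors of sum $s$ has sum at most $s-1$. For these variables, (10) gives $\sum_hv_{ih}\le s-1$.
- For every other variable, (10) gives $\sum_hv_{ih}\le s$.

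Adding up,

$$pF(c)\le\Phi-Hu_1+\kappa rd\,u_1-u_2=\Phi-(u_1+u_2).$$

Assign to each variable one of its values $\alpha^e_i$, or any value if it has none. This assignment violates at most $u_1+\Gamma u_2$ constraints. Hence the integer $u_1+u_2$ is at least $u/\Gamma$. □

After the defender's payoffs are divided by $3H$, the lemma gives a gap of $\lceil u/\Gamma\rceil/(3Hp)$ in the optimal value.

**Theorem 3.** *Consider SSGs that satisfy (1), have common defender payoffs, and are $W$-bounded.*

1. *Unless FPT = W[1], OPT cannot be computed exactly in time $g(p)\,\mathrm{poly}(L,W)$.*
2. *Under SETH, for no $\gamma>0$ is there an algorithm that, given $\varepsilon$, achieves absolute error $\varepsilon$ in time $g(p)\,(1/\varepsilon)^{(1-\gamma)p}\,\mathrm{poly}(L,W)$.*
3. *Under Gap-ETH, there is $\varepsilon_0>0$ such that absolute error $\varepsilon_0$ is not achievable in time $2^{o(p)}\,\mathrm{poly}(L)$, even for $W=3$.*

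**Proof.** *Part 1.* Given a graph on $\{1,\dots,d\}$ and a clique size $N\ge2$, represent vertex $w$ by $(w,d-w)$. Take $N$ variables, and constrain every pair of them to represent adjacent vertices. Lemma 4 gives a game with $p=2N+\binom N2$, and with $L$ and $W$ polynomial in $d$ and $N$. Its value is $\Phi/p$ exactly when the clique exists.

*Part 2.* We group variables, as in Pătraşcu and Williams (2010). Suppose that the running time is $g(p)(1/\varepsilon)^{(1-\gamma)p}(L+W)^C$, where we may assume $\gamma<1$ and $C\ge1$. Fix $\kappa$. Choose constants $N\ge\kappa$ and then $r\ge2$ such that

$$\frac{C\kappa}N\le\frac{\gamma^2}2,\qquad p:=rN+\binom N\kappa\le(1+\gamma)(r-1)N. \tag{11}$$

Given a $\kappa$-CNF formula with $\nu$ variables, divide them into $N$ groups of at most $\mu=\lceil\nu/N\rceil$. Let $d_0=2^{\lceil\mu/(r-1)\rceil}$ and $d=s=(r-1)d_0$. Encode an assignment to a group by $r-1$ digits in base $d_0$, followed by one coordinate that brings the sum to $s$.

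For each set of $\kappa$ groups, introduce a constraint. Its table lists the joint assignments that satisfy all clauses contained in those groups. The resulting problem is satisfiable exactly when the formula is.

The game of Lemma 4 has a constant number $p$ of types and $d=O(2^{\nu/((r-1)N)})$. Both $L+W$ and the construction time are at most $2^{\kappa\nu/N}\mathrm{poly}(\nu)$. After normalization, absolute error $\varepsilon=1/(4Hp)$ decides satisfiability, and $1/\varepsilon=O(d)$. By (11), the total time is at most

$$2^{(1-\gamma)(1+\gamma)\nu}\,2^{C\kappa\nu/N}\,\mathrm{poly}(\nu)\le2^{(1-\gamma^2/2)\nu}\,\mathrm{poly}(\nu).$$

Since $\gamma$ does not depend on $\kappa$, this contradicts SETH.

*Part 3.* Take a formula as in Gap-ETH, and discard unused variables. Apply Lemma 4 with $\Omega=\{(0,1),(1,0)\}$ and one constraint per clause. Then $d=1$, $H=7$, and $n,p=O(\nu)$. Also $p\le7|\mathcal E|$, because $\nu\le3|\mathcal E|$. If $u\ge\delta|\mathcal E|$, the normalized gap is at least $\delta/(147\Gamma)$. Any smaller $\varepsilon_0$ has the required property. □

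We can now say how many attacker types can be handled in polynomial time.

**Corollary 3.** *Consider SSGs that satisfy (1) and have common defender payoffs. If $p=O(\log n)$, every fixed absolute error is achievable in polynomial time. Under Gap-ETH, this fails for the games with $p\le\omega(n)\log n$, for every unbounded nondecreasing function $\omega$ computable in time $\mathrm{poly}(n)$.*

**Proof.** The first claim follows from Theorem 2. For the second, take the games from part 3 of Theorem 3. Add dummy targets until their number of targets $n'$ satisfies $p\le\omega(n')\log n'$. The value is unchanged and $n'=2^{o(p)}$. A polynomial-time algorithm with error $\varepsilon_0$ would thus contradict Gap-ETH. □

### 5.2. The two hypotheses cannot both be dropped

One might hope that the dependence on $W$ in Theorem 1 is only an artifact of the boxes. It is not. With type-dependent defender payoffs, a single level can store many digits, and a few additional types can read them. The digits are extracted by a min–max folding recursion. A recursion of a similar kind produces exponentially many breakpoints in Allamigeon, Benchimol, Gaubert, and Joswig (2018).

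**Theorem 4.** *Consider SSGs that satisfy (1), with type-dependent defender payoffs in $\{0,1\}$ and integer attacker payoffs written in binary. Deciding whether $\mathrm{OPT}=1$ is W[1]-hard with parameter $p$. Hence, unless FPT = W[1], no algorithm, given $\varepsilon$, achieves absolute error $\varepsilon$ for all SSGs in time $g(p,\varepsilon)\,\mathrm{poly}(L)$.*

**Proof.** Let $G$ be a graph on $\{0,\dots,d-1\}$ with nonempty edge set $E$, and let $N\ge2$. We first express the existence of a clique of size $N$ by a system of inequalities, and then turn the system into a game.

Put $\Lambda_i=2d^{N+1-i}$ for $1\le i\le N+1$. The real variables are $w$, $w_i^+$ and $w_i^-$ for $1\le i\le N$, and $w_{ii'}$ for $1\le i<i'\le N$. With the abbreviations

$$P_i(a)=\max\{w_i^+-a\Lambda_{i+1},\ w_i^-+a\Lambda_{i+1}\},$$

$$Q_i(a)=\max\{w_i^+-(a+1)\Lambda_{i+1}+1,\ w_i^-+a\Lambda_{i+1}+1\},$$

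the system is

$$w_1^+\ge\tfrac32w,\qquad w_1^-\ge\tfrac12w, \tag{12}$$

$$w_{i+1}^+\ge\min_{\substack{0\le a\le d\\ a\text{ even}}}P_i(a),\qquad w_{i+1}^-\ge\min_{\substack{0\le a\le d\\ a\text{ odd}}}P_i(a)-\Lambda_{i+1}\qquad\forall i<N, \tag{13}$$

$$w_{ii'}\ge\min_{(a,a'):\,aa'\in E}\max\{Q_i(a),Q_{i'}(a')\}\quad\forall i<i',\qquad w\ge\max_{i<i'}w_{ii'}. \tag{14}$$

*A solution gives a clique.* For integers $a\ne a'$ we have

$$P_i(a)+P_i(a')\ge w_i^++w_i^-+\Lambda_{i+1}.$$

By (12), (13) and induction, $w_i^++w_i^-\ge2w$ for every $i$. For $a<a'$, it follows that

$$Q_i(a)+Q_i(a')\ge w_i^++w_i^-+(a'-a-1)\Lambda_{i+1}+2\ge2w+2.$$

So for each $i$, at most one vertex $a_i$ satisfies $Q_i(a_i)\le w$. By (14), these vertices exist and are pairwise adjacent.

*A clique gives a solution.* Let $a_1,\dots,a_N$ form a clique. Set $\delta_{N+1}=1$ and, for $i=N,\dots,1$,

$$\delta_i=\begin{cases}a_i\Lambda_{i+1}+\delta_{i+1}&\text{if } a_i\text{ is even},\\ (a_i+1)\Lambda_{i+1}-\delta_{i+1}&\text{if } a_i\text{ is odd}.\end{cases}$$

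Downward induction gives $1\le\delta_i\le\Lambda_i-1$ and

$$a_i\Lambda_{i+1}+1\le\delta_i\le(a_i+1)\Lambda_{i+1}-1. \tag{15}$$

Take $w=2\delta_1$, $w_i^\pm=w\pm\delta_i$ and $w_{ii'}=w$. Then (12) holds, and $P_i(a)=w+|\delta_i-a\Lambda_{i+1}|$. Of the two numbers $a_i$ and $a_i+1$, the even one gives $P_i=w+\delta_{i+1}$ and the odd one gives $P_i=w+\Lambda_{i+1}-\delta_{i+1}$. This proves (13). By (15), $Q_i(a_i)\le w$, which proves (14).

At this solution, every variable and every affine expression in the system lies in $[-M,M]$, where $M=5\Lambda_1$.

*The game.* Rename the variables $y_1,\dots,y_p$, where $p=1+2N+\binom N2$. Each variable is the left side of exactly one inequality, and that inequality has the form

$$y_k\ge\min_{j\in\mathcal J_k}\ \max_{l\in K_j}\,(\alpha_{lj}y_l+\beta_{lj}). \tag{16}$$

Here the index sets $\mathcal J_k$ are disjoint, $k\notin K_j$ for $j\in\mathcal J_k$, $\alpha_{lj}\in\{\frac12,1,\frac32\}$ and $\beta_{lj}\in\mathbb Z$.

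Create one type for each variable, one target for each element of $\bigcup_k\mathcal J_k$, and the dummy. Let $\xi(t)=M(2t-1)$. For $j\in\mathcal J_k$, set

$$\varphi^k_j(t)=\xi(t),\qquad\varphi^l_j(t)=\frac{\xi(t)-\beta_{lj}}{\alpha_{lj}}\quad\forall l\in K_j.$$

All other costs are $M+1+t$. The defender receives $1$ when type $k$ attacks a target of $\mathcal J_k$, and $0$ otherwise. Multiplying all costs by $3$ makes the payoffs integers of $O(N\log d)$ bits and changes no best response, so we analyze the unscaled game.

Suppose that $F(c)=1$, and let $y=v(c)$. Each type $k$ attacks some $j\in\mathcal J_k$, so $y_k=\xi(c_j)$. For $l\in K_j$, the inequality $y_l\le\varphi^l_j(c_j)$ reads $\alpha_{lj}y_l+\beta_{lj}\le y_k$. Hence (16) holds, and $G$ has a clique of size $N$.

Conversely, let $y$ be the solution constructed from a clique. For $j\in\mathcal J_k$, define $c_j\in[0,1]$ by

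$$\xi(c_j)=\max\Big\{y_k,\ \max_{l\in K_j}(\alpha_{lj}y_l+\beta_{lj})\Big\},$$

and leave the dummy unprotected. Every target then costs every type $l$ at least $y_l$. A target that attains the minimum in (16) costs type $k$ exactly $y_k$. Thus $F(c)=1$.

So $\mathrm{OPT}=1$ if the clique exists, and $\mathrm{OPT}\le1-1/p$ otherwise. The last claim follows by taking $\varepsilon=1/(2p)$. □

## 6. Conclusions and future work

General and security games have parallel families of formulations, but they respond very differently to a growing number of follower types. Unless FPT = W[1], general games admit no nontrivial constant absolute error in time $g(p)\,\mathrm{poly}(L)$. Security games satisfying (1) admit every positive error in such time, provided that the defender's payoffs are common or the attackers' payoffs are polynomially bounded integers. The reason is that an attainable demand has a least protection vector, and this vector can be found without enumerating response profiles.

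Three questions remain open. First, for type-dependent defender payoffs our bound contains a factor $p^{p}$ that Theorem 3 does not account for. Second, Theorem 4 uses an error of order $1/p$, so it does not exclude a running time $g(p,\varepsilon)L^{h(\varepsilon)}$ for unrestricted SSGs. Third, we have not treated targets at which protection leaves the attacker's payoff unchanged.

We report no computational experiments, and the polynomial in $W$ in Theorem 1 has high degree. Recurrence (5), by contrast, is simple to implement. It would be useful to test it, together with inequalities (9), inside a branch and bound method for (ERASER) or (MIP-$p$-S).
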